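\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\LG}{\mathcal{L}_{\mathrm G}}
\newcommand{\pg}{p_{\mathrm g}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Global Optimality of Forgiver-First Update\\ by Comparing Two Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits the main theorem of Yonetani et al.\ on generative
adversarial networks (GANs) for decentralized non-iid data. The theorem says
that, against the most forgiving of the clients' optimal discriminators, the
generator's least-squares loss has a unique minimizer: the normalized pointwise
maximum of the client densities. The known proof builds an $f$-divergence,
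differentiates a rational function twice to check its convexity, and then uses
Jensen's inequality with its equality case. We give a proof that needs none of
these steps. It compares the discriminator's average judgments on real and
generated samples, and then expands a square. The proof makes no assumption on
supports, and it also bounds the distance to the target in terms of the excess
loss.
\end{abstract}

\section{Introduction}

The basic guarantee for a GAN~\cite{Goodfellow2014} identifies the distribution
that minimizes the generator's loss when the discriminator is optimal. In
decentralized learning, each client trains its own discriminator on private
data~\cite{Hardy2018}, and this distribution depends on how their judgments are
combined.

We are interested in the rule called \textbf{Forgiver-First Update (F2U)}, due
to Yonetani, Takahashi, Hashimoto, and Ushiku~\cite{Yonetani2019}, which keeps
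only the highest score given to each sample. Their Theorem~2 shows that, for
client densities $p_1,\dots,p_N$, the least-squares loss is minimized exactly
at $p_{\max}=\frac1Z\max_i p_i$. The obstacle is the normalizing constant $Z$.
The combined discriminator acts as if real and generated samples came in the
ratio $Z:1$, while the loss weights them $1:1$. As a result, the denominator of
the discriminator no longer cancels against the weights as it does for a single
client.

Our key observation is that \emph{this mismatch has a favorable sign}, so its
size never has to be computed. Since $Z\geq1$, the loss gives generated samples
at least the weight the discriminator expects, and those are the samples that
the discriminator finds more suspicious on average. This gives a proof of the
full theorem using only linearity and positivity of the integral.

\subsection*{Related Work}

Optimality proofs for GANs usually rewrite the loss as a divergence, such as
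the Jensen--Shannon divergence~\cite{Goodfellow2014}, a Pearson $\chi^2$
divergence~\cite{Mao2017}, or a general $f$-divergence~\cite{Nowozin2016}.
Veiner et al.~\cite{Veiner2023} treat many generator losses at once, but for
the balanced discriminator ($Z=1$). Zhang et al.~\cite{Zhang2021} handle
non-iid clients by averaging the discriminators' odds, which restores the
balanced case but changes both the rule and the target. The closest work
is~\cite{Yonetani2019} itself. Its $f$-divergence argument is the only earlier
proof of the theorem that we know of, and we compare with it in
Section~\ref{sec:comparison}.

The ingredients of our argument are familiar. The gap between a classifier's
mean outputs on two classes is Tjur's coefficient of
discrimination~\cite{Tjur2009}. Jolicoeur-Martineau~\cite{Jolicoeur2018}
describes an optimal discriminator by a sign property like the one in
Lemma~\ref{lem:sign}, and shows for distributions with a common support that
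the gap vanishes only when they coincide. Zhao et al.~\cite{Zhao2017} analyze a
hinge-loss GAN by a sign argument with no divergence. Integrating a product of
two factors of equal sign is the classical proof of Chebyshev's covariance
inequality. What we add is the use of this gap to dispose of the constant $Z$.

\section{Preliminaries}

\paragraph{Problem Setting.}
Let $p_1,\dots,p_N$ be the clients' probability densities and $\pg$ that of the
generator, all with respect to one reference measure. We write
\begin{equation}
Z=\int\max_i p_i,\quad p=p_{\max}=\frac{\max_i p_i}{Z},\quad q=\pg .
\end{equation}
From $p_1\leq\max_i p_i\leq\sum_i p_i$ we have $1\leq Z\leq N$. Densities that
agree almost everywhere are identified. Points where $p=q=0$ contribute to no
loss, so we work on the set $\{p+q>0\}$ throughout.

\paragraph{Least-Squares GANs.}
Client $i$ chooses its discriminator $D_i$ to minimize the integral of
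$p_i(D_i-1)^2+qD_i^2$~\cite{Mao2017}. Where $p_i+q>0$, this integrand equals
$(p_i+q)(D_i-D_i^*)^2+p_iq/(p_i+q)$ with
\begin{equation}
D_i^*=\frac{p_i}{p_i+q},
\label{eq:optimal}
\end{equation}
so $D_i^*$ is the optimal discriminator. Where $p_i=q=0$ it is unconstrained,
and we let it take any value in $[0,1]$.\footnote{Theorem~\ref{thm:main} also
holds if arbitrary real values are allowed there. They affect
Eq.~\eqref{eq:loss} only on $\{q=0<p\}$, where they can only increase the loss,
and this set is null when $q=p$.}

\paragraph{Forgiver-First Update.}
F2U evaluates the generator against $D^*_{\max}=\max_i D_i^*$. We call
$u=1-D^*_{\max}\in[0,1]$ the \emph{suspicion}. The objective
of~\cite{Yonetani2019} is
\begin{equation}
\begin{split}
\LG&=\tfrac12\E_{p}\big[(D^*_{\max}-1)^2\big]
    +\tfrac12\E_{q}\big[(D^*_{\max}-1)^2\big]\\
   &=\frac12\int(p+q)\,u^2 ,
\end{split}
\label{eq:loss}
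\end{equation}
to be minimized over all densities $q$. Both the weight $p+q$ and the suspicion
$u$ vary with $q$. Our question is then, \emph{``why can no choice of $q$ make
this mean square smaller than it is at $q=p$?''}

\section{Proposed Approach}

This section gives i) the proof of global optimality and ii) two consequences
that can be read off from it.

\subsection{Comparing Two Averages}

Let
\begin{equation}
c=\frac{1}{Z+1}
\end{equation}
be the fraction of generated samples in a $Z:1$ mixture of real and generated
ones. The idea is as follows. Over that mixture, the mean suspicion is exactly
$c$, whatever the generator does. Passing to the $1:1$ mixture moves weight to
generated samples, which cannot lower the mean. The mean square is therefore at
least $c^2$.

We start with the form of $u$. The first formula below is Lemma~1
of~\cite{Yonetani2019}, which we prove again to stay self-contained.

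\begin{lemma}
\label{lem:sign}
We have $u=q/(Zp+q)$. At every point, $u-c$ has the same sign (positive, zero,
or negative) as $q-p$.
\end{lemma}

\begin{proof}
If $q>0$, then $1-D_i^*=q/(p_i+q)$ is smallest for the largest $p_i$, which is
$Zp$. If $q=0$, then some $p_i$ is positive, so $D_i^*=1$ and $u=0$.
Subtracting $c$ gives
\begin{equation}
u-c=\frac{cZ\,(q-p)}{Zp+q},
\label{eq:sign}
\end{equation}
which proves the claim about signs.
\end{proof}

\begin{theorem}[{\cite[Theorem~2]{Yonetani2019}}]
\label{thm:main}
Every generator density satisfies $\LG\geq c^2$, with equality if and only if
$\pg=p_{\max}$.
\end{theorem}

\begin{proof}
Consider the two averages $a=\E_p[u-c]$ and $b=\E_q[u-c]$. The two parts of
Lemma~\ref{lem:sign} give
\begin{align}
Za+b&=\int(Zp+q)\,u-1=\int q-1=0,\label{eq:balance}\\
b-a&=\int(q-p)(u-c)\geq0.\label{eq:gap}
\end{align}
Subtracting Eq.~\eqref{eq:gap} from Eq.~\eqref{eq:balance} shows $a\leq0$.
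Since $Z\geq1$, it follows that $a+b=(1-Z)a\geq0$. Now expand
$u^2=(c+(u-c))^2$ in Eq.~\eqref{eq:loss}:
\begin{equation}
\LG=c^2+c\,(a+b)+\frac12\int(p+q)(u-c)^2 .
\label{eq:expand}
\end{equation}
The last two terms are non-negative. Both vanish exactly when $u=c$ almost
everywhere, which by Lemma~\ref{lem:sign} means $q=p$.
\end{proof}

\subsection{Two Consequences}

The same equations show that a nearly optimal generator is close to the target.
They also cover the objective that keeps only the term with generated samples,
which is the term a server can evaluate without access to real data.

\begin{corollary}
i) The excess loss satisfies
\begin{equation}
\LG-c^2\geq\frac{c^2}{2}\int\frac{(q-p)^2}{p+q},
\end{equation}
with equality when $Z=1$. ii) We have $\E_q[(D^*_{\max}-1)^2]\geq c^2$, with
equality if and only if $q=p$.
\end{corollary}

\begin{proof}
i) Since $Zp+q\leq Z(p+q)$, Eq.~\eqref{eq:sign} gives
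$|u-c|\geq c\,|q-p|/(p+q)$. Insert this and $a+b\geq0$ into
Eq.~\eqref{eq:expand}. Both bounds are equalities when $Z=1$.

ii) If $q=p$, then $u=c$. Otherwise Eq.~\eqref{eq:gap} is strict, so $a<0$ and
$b=-Za>0$. Hence $\E_q[u^2]\geq c^2+2cb>c^2$.
\end{proof}

\section{Discussion}

\subsection{Comparison with the Earlier Proof}
\label{sec:comparison}

Both proofs begin with the formula for $D^*_{\max}$. With $\alpha=1/Z$, the
proof in~\cite{Yonetani2019} then i) introduces the function
\[
f(t)=\frac{(t+1)\alpha^2t^2}{(1+\alpha t)^2}-\frac{2\alpha^2}{(1+\alpha)^2}
\]
and rewrites $\LG$ through its $f$-divergence; ii) proves convexity in an
appendix by computing
\[
f''(t)=\frac{2\alpha^2\,(1+(3-2\alpha)t)}{(1+\alpha t)^4};
\]
and iii) invokes the fact that this divergence is non-negative and vanishes
only for equal distributions. The last step rests on Jensen's inequality and
its equality case. It also needs a limiting convention where $p=0<q$, because
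it is phrased in terms of the ratio $q/p$.

Our proof replaces these three steps with
Eqs.~\eqref{eq:balance}--\eqref{eq:expand}. It takes no derivative, checks no
convexity, and quotes no inequality. As $u$ is bounded, differing supports need
no limiting convention.

The proof also shows where $Z\geq1$ matters: it is used once, for the sign of
$(1-Z)a$. Some restriction on $Z$ is necessary. If $Z$ were a free positive
parameter in $u=q/(Zp+q)$, then any $q$ with support disjoint from that of $p$
would give $\LG=\frac12$, which is below $c^2$ for $Z<\sqrt2-1$.

\subsection{Limitations}

The scope is that of the original theorem. i) The discriminators are exactly
optimal and $q$ ranges over all densities, so nothing is claimed about finite
samples or the convergence of training. ii) The softmax variant
of~\cite{Yonetani2019}, Forgiver-First Aggregation, is not covered, because
Lemma~\ref{lem:sign} relies on taking the maximum.

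\section{Conclusion}

We proved the global optimality of $p_{\max}$ under F2U by comparing two
averages. The mean suspicion is fixed over the mixture that the discriminator
expects, and it can only be higher over the mixture that the loss uses.
Expanding a square then gives the minimum value, the uniqueness of the
minimizer, and a bound on the distance to it.

\appendix

\section{The Standard GAN}

An appendix of~\cite{Yonetani2019} obtains the same minimizer for the
cross-entropy loss, using a second $f$-divergence and a second convexity
computation. These can be avoided too. It suffices to repeat the argument
of~\cite[Theorem~1]{Goodfellow2014} with the $Z:1$ mixture in place of the
equal one.

The optimal cross-entropy discriminators are again given by
Eq.~\eqref{eq:optimal}~\cite[Proposition~1]{Goodfellow2014}, and the generator
minimizes $V=\E_p[\log(1-u)]+\E_q[\log u]$. Let $m=c\,(Zp+q)$, which is a
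probability density. Lemma~\ref{lem:sign} gives $u=cq/m$ and $1-u=(1-c)p/m$, so
\begin{equation}
V=\log\big(c(1-c)\big)+\E_p\Big[\log\frac pm\Big]+\E_q\Big[\log\frac qm\Big].
\end{equation}
For $r\in\{p,q\}$, the bound $\log t\geq1-1/t$, which is strict for $t\neq1$,
gives Gibbs' inequality
\[
\E_r\Big[\log\frac rm\Big]\geq\int_{\{r>0\}}(r-m)\geq0,
\]
and the left side is zero exactly when $r=m$. Thus $V\geq\log(c(1-c))$, with
equality if and only if $p=m=q$, that is, $\pg=p_{\max}$.

{\small
\begin{thebibliography}{10}

\bibitem{Goodfellow2014}
I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley, S.~Ozair,
A.~Courville, and Y.~Bengio.
Generative adversarial nets. In \emph{NIPS}, 2014.

\bibitem{Hardy2018}
C.~Hardy, E.~Le~Merrer, and B.~Sericola.
MD-GAN: Multi-discriminator generative adversarial networks for distributed
datasets. arXiv:1811.03850, 2018.

\bibitem{Jolicoeur2018}
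A.~Jolicoeur-Martineau.
GANs beyond divergence minimization. arXiv:1809.02145, 2018.

\bibitem{Mao2017}
X.~Mao, Q.~Li, H.~Xie, R.~Y.~K. Lau, Z.~Wang, and S.~P. Smolley.
Least squares generative adversarial networks. In \emph{ICCV}, 2017.

\bibitem{Nowozin2016}
S.~Nowozin, B.~Cseke, and R.~Tomioka.
$f$-GAN: Training generative neural samplers using variational divergence
minimization. In \emph{NIPS}, 2016.

\bibitem{Tjur2009}
T.~Tjur.
Coefficients of determination in logistic regression models---a new proposal:
The coefficient of discrimination.
\emph{The American Statistician}, 63(4):366--372, 2009.

\bibitem{Veiner2023}
J.~Veiner, F.~Alajaji, and B.~Gharesifard.
A unifying generator loss function for generative adversarial networks.
arXiv:2308.07233, 2023.

\bibitem{Yonetani2019}
R.~Yonetani, T.~Takahashi, A.~Hashimoto, and Y.~Ushiku.
Decentralized learning of generative adversarial networks from non-iid data.
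arXiv:1905.09684, 2019.

\bibitem{Zhang2021}
Y.~Zhang, H.~Qu, Q.~Chang, H.~Liu, D.~Metaxas, and C.~Chen.
Training federated GANs with theoretical guarantees: A universal aggregation
approach. arXiv:2102.04655, 2021.

\bibitem{Zhao2017}
J.~Zhao, M.~Mathieu, and Y.~LeCun.
Energy-based generative adversarial networks. In \emph{ICLR}, 2017.

\end{thebibliography}
}

\end{document}
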